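# How far local compactness of cones can be weakened in nonsmooth analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K^*$ be a symmetric weak-star closed cone in the dual of a Banach space $X$. Jourani proved several formulae for closed sets whose normals lie in $K^*$, assuming $K^*$ locally compact. We find the cones for which these formulae hold for all such sets:

- The metric inequality and the characterization of interior points hold iff $K^*$ contains no weak-star null sequence of unit vectors.
- The approximate normal cone equals the nucleus of the G-normal cone iff $K^*\setminus\{0\}$ is locally compact.
- The "liminf" formula holds under a strictly weaker condition, which is also necessary when $X$ is weakly compactly generated.

We also show what remains of the "liminf" formula without compactness. In every infinite dimensional Banach space, any closed cones $P_1\subset P_2\subset P_3$, with $P_2,P_3$ convex, are respectively the lower limit of the contingent cones, the lower limit of their closed convex hulls, and the Clarke tangent cone of one closed set at one point.

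*Mathematics Subject Classification.* Primary 49J52; Secondary 46B20.

*Key words and phrases.* Locally compact cones, normal cones, tangent cones, metric inequality, Josefson–Nissenzweig theorem.

## 1. Introduction

Let $X$ be a real Banach space. Topological terms in $X^*$ refer to the weak-star topology. Cones contain $0$ and need not be convex. We say that a closed set $C\subset X$ is *controlled* at $x\in C$ by a closed cone $K^*\subset X^*$ if
$$\partial_A d_C(u)\subset K^*\quad\text{for all } u\in C \text{ near } x .$$
Here $d_C=d(\cdot,C)$, and $\partial_A$ is the approximate subdifferential. When $K^*$ is locally compact, such a set has three properties (the notation is recalled below).

**(I)** It satisfies a metric inequality with every closed set transversal to it, and $T(C,x)=X$ only if $x\in\operatorname{int}C$ (Jourani [12, Theorems 5.2 and 8.1]).

**(II)** $N_A(C,x)=\hat N_G(C,x)$ ([12, Theorem 6.2]).

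**(III)** $T(C,x)=\liminf_{u\xrightarrow{C}x}K(C,u)$ (see [12, Sections 7 and 9], together with [2, 11]).

We ask for which other cones these properties hold. Three examples in a separable Hilbert space show that the answer differs from one property to the next. In each, the vectors $e$ form an orthonormal basis. The assertions follow from Sections 2 and 5–7.

**Example 1.** *(Interior points).* Let $K_1^*=\bigcup_n\mathbb Re_n$. Every set controlled by $K_1^*$ satisfies (II) and (III), but one of them has a boundary point where $T(C,x)=X$.

**Example 2.** *(Normal cones).* Let $K_2^*=\mathbb Re_0\cup\bigcup_{n\ge1}\mathbb R(e_0+\sqrt n\,e_n)$. Now (I) and (II) can fail, but (III) always holds.

**Example 3.** *(Tangent cones).* Let $K_3^*=\mathbb Re_0\cup\bigcup_{n,k\ge1}\mathbb R(e_0+n\,e_{n,k})$. All three properties can fail.

To state the general answer, put
$$S=\{z\in K^*:\|z\|=1\},\qquad D=\mathrm{cl}^*S,$$
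and consider the following conditions.

**(L1)** No sequence in $S$ converges to $0$.

**(L2)** Every nonzero point of $K^*$ has a norm bounded neighbourhood in $K^*$. Equivalently, $K^*\setminus\{0\}$ is locally compact.

**(L3)** For every $v\in X$ we have $\inf\{\|q\|: q\in D\setminus\{0\},\ \langle q,v\rangle\ge\|q\|\}>0$, where $\inf\emptyset=+\infty$.

We prove that (L1), (L2) and (L3) imply (I), (II) and (III) respectively, in every Banach space. For symmetric cones, (L1) and (L2) are also necessary in every Banach space, and (L3) is necessary in weakly compactly generated (WCG) spaces. We do not know whether WCG can be omitted there. The counterexamples must have *all* their normals in the given cone, which may be only a countable union of lines.

Our other main result, Theorem 7.4, shows that in every infinite dimensional space the cones $\liminf K$, $\liminf\operatorname{clco}K$ and $T$ can be any three nested closed cones, the last two convex. In particular $\liminf K$ need not be convex.

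The closest earlier work is the following.

- Locally compact cones of normals come from Loewen [14]. Ioffe [11] showed that control by such a cone characterizes the compactly epi-Lipschitzian sets, for which Borwein and Strojwas [2] had proved (III). By Example 1, our positive results on (II) and (III) go beyond that class.
- Treiman [16] proved $\liminf K\subset T$ in all Banach spaces. Particular sets with strict inclusion are known [2, 16]. Inclusions for other tangent cones are studied in [3, 12, 13].
- Condition (L1) is a form of sequential normal compactness [8, 15]. Its sufficiency for (I) needs only the argument of [12]; our contribution there is the converse.

**Notation.** The closed unit balls are $B_X$ and $B_{X^*}$, and $A^0$ is the negative polar of $A$. We write $K(C,x)$ for the contingent cone, $T(C,x)$ for the Clarke tangent cone, and $N_c(C,x)=T(C,x)^0$. Thus $v\in T(C,x)$ iff $d_C(u+tv)/t\to0$ as $u\xrightarrow{C}x$ and $t\to0^+$. Also, $v\in\liminf_{u\xrightarrow{C}x}F(u)$ means that $d(v,F(u))\to0$.

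Let $\partial^-_\varepsilon f(u)$ be the set of $p\in X^*$ such that
$$\langle p,h\rangle\le\liminf_{t\to0^+,\,h'\to h}t^{-1}\big(f(u+th')-f(u)\big)+\varepsilon\|h\|\quad\text{for all }h\in X.$$
Let $f_{u+L}$ equal $f$ on $u+L$ and $+\infty$ elsewhere. Then
$$\partial_Af(x)=\bigcap_{\dim L<\infty}\ \limsup_{u\xrightarrow{f}x,\ \varepsilon\to0^+}\partial^-_\varepsilon f_{u+L}(u),$$
where the upper limit is taken along nets. The same set is obtained with $\varepsilon=0$ [9]. For the indicator function of $C$ this gives
$$N_A(C,x)=\bigcap_{\dim L<\infty}\ \limsup_{u\xrightarrow{C}x}K(C\cap(u+L),u)^0 .$$
We put $\hat N_G(C,x)=\mathbb R_+\partial_Ad_C(x)$.

The cone $N_A^{\sigma_1}(C,x)$ consists of the limits of sequences $(x_n^*)$ with $\langle x_n^*,h\rangle\le\varepsilon_n\|h\|$ on $K(C,x_n)$, where $x_n\xrightarrow{C}x$ and $\varepsilon_n\to0^+$. Taking $\varepsilon_n=0$ gives $N_A^{\sigma_2}(C,x)$.

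We use these facts from [9, 10]. For locally Lipschitz functions, $\partial_A$ is contained in the Clarke subdifferential and has a norm$\times$weak-star closed graph. It is the usual subdifferential for convex functions, and it contains $0$ at a minimum. It satisfies $\partial_A(f+g)\subset\partial_Af+\partial_Ag$, and the subdifferential of $(u,w)\mapsto f(u)+g(w)$ lies in $\partial_Af(u)\times\partial_Ag(w)$. Finally,
$$\hat N_G(C,x)\subset N_A(C,x)\cap N_c(C,x).\tag{1.1}$$

If $X$ is WCG, then $B_{X^*}$ is an Eberlein compact [6]. It is therefore sequentially compact, and each point in the closure of a bounded set is the limit of a sequence from that set. This is our only use of WCG.

## 2. Some properties of the three conditions

From now on $K^*$ is a closed cone, and $S$ and $D$ are as above.

**Proposition 2.1.**

(a) *$K^*$ is locally compact iff $0\notin D$. In that case (L1) and (L2) hold.*

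(b) *If $X$ is WCG, (L1) is equivalent to local compactness.*

(c) *(L2) implies (L3).*

**Proof.** (a) If $0\in D$, every neighbourhood of $0$ meets $nS$ for all $n$, so $K^*$ is not locally compact. If $0\notin D$, some open convex neighbourhood $V$ of $0$ misses $S$. Then $K^*\cap nV\subset nB_{X^*}$, and the sets $nV$ cover $X^*$. The remaining assertions and (b) follow.

(c) Suppose that $q_n\in D\setminus\{0\}$ and $\langle q_n,v\rangle\ge\|q_n\|\to0$. Let $y^*$ be a cluster point of $(q_n/\|q_n\|)$. Then $y^*\in K^*$ and $\langle y^*,v\rangle\ge1$. Every open neighbourhood of $y^*$ meets $\|q_n\|^{-1}S$ for infinitely many $n$, so (L2) fails. ∎

The cones of Examples 1–3 are closed, because each is defined by polynomial equations in pairs of coordinates. All three fail (L1), and $K_1^*$ clearly satisfies (L2).

For $K_2^*$ we have $D=S\cup\{0\}$, so (L3) holds. For any vectors $h_1,\dots,h_k$, the divergence of $\sum 1/n$ gives $\liminf_n n\sum_i\langle e_n,h_i\rangle^2=0$. Hence $e_0$ is a cluster point of $(e_0+\sqrt ne_n)$, and (L2) fails.

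For $K_3^*$ we have $e_0/\sqrt{1+n^2}\in D$ for all $n$, so (L3) fails.

## 3. A separation lemma

The next lemma is a geometric relative of the mean value inequality of Clarke and Ledyaev [5]. The lower bound on the norm of the normal is essential for us.

**Lemma 3.1.** *Let $C$ be closed and $u\in C$. Let $H$ be a nonempty compact convex set with $(u+H)\cap C=\emptyset$, and put $M=\max_{h\in H}\|h\|$. Then there are $c\in C$ and $c^*\in\partial_Ad_C(c)$ such that*
$$\|c-u\|\le2M,\qquad\|c^*\|\ge\tfrac12,\qquad\langle c^*,h\rangle>0\ \text{ for all }h\in H.$$

**Proof.** Let $s$ be the largest number in $[0,1]$ for which $C$ meets $u+sH$. Pick $u'\in C\cap(u+sH)$ and put $t=1-s>0$. Since $sH+\tau H=(s+\tau)H$, the function $g(\tau)=\min_{h\in H}d_C(u'+\tau h)$ satisfies
$$0<g(\tau)\le\tau M\qquad(0<\tau\le t).$$
Choose $\tau_0\in(0,t)$ and $\alpha>0$ with $g(\tau_0)<g(t)-\alpha t$. Define
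$$\psi(y)=\min\{\|u'+w-y\|-\alpha\tau:\ \tau_0\le\tau\le t,\ w\in\tau H\}.$$
The admissible pairs $(\tau,w)$ form a compact convex set. So $\psi$ is convex, $1$-Lipschitz and bounded below, and $\inf_C\psi<g(t)-\alpha t$.

Take $\eta\in(0,1/3)$ with $\eta M<\alpha$. Ekeland's principle gives $c\in C$, with $\psi(c)<g(t)-\alpha t$, which minimizes $\psi+\eta\|\cdot-c\|$ on $C$. By exact penalization [4, Proposition 2.4.3] and the sum rule, there are $p\in-\partial\psi(c)$ and $c^*\in\partial_Ad_C(c)$ with
$$\|(1+\eta)c^*-p\|\le\eta.\tag{3.1}$$

Let $(\tau,w)$ attain $\psi(c)$, and put $b=u'+w-c$. Then $0<g(\tau)\le\|b\|<g(t)$. Hence $\tau<t$ and $\|c-u\|\le(s+\tau)M+\|b\|\le2M$.

From $\psi(c+b)\le\psi(c)-\|b\|$ we get $\|p\|=1$. For $h\in H$ we have $w+(t-\tau)h\in tH$, and therefore
$$\psi(c+(t-\tau)h)\le\psi(c)-\alpha(t-\tau).$$
Thus $\langle p,h\rangle\ge\alpha$. The conclusion follows from (3.1). ∎

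For $x\in C$ and $r>0$ put
$$Z_r=\{c^*/\|c^*\|:\ c\in C,\ \|c-x\|\le r,\ c^*\in\partial_Ad_C(c),\ \|c^*\|\ge\tfrac12\},\qquad D_r=\mathrm{cl}^*Z_r.$$
The normalizing factors lie in $[1,2]$, and the graph of $\partial_Ad_C$ is closed. Hence
$$\bigcap_{r>0}D_r\subset\hat N_G(C,x).\tag{3.2}$$
If $C$ is controlled by $K^*$ at $x$, then $Z_r\subset S$ and $D_r\subset D$ for small $r$.

**Corollary 3.2.** *Let $u\in C$ with $\|u-x\|<r$, and let $Y$ be a closed subspace of $X$. If a nonempty compact convex set $H\subset Y$ misses $K(C\cap(u+Y),u)$, then some $z\in Z_r$ is positive on $H$.*

**Proof.** By compactness, $u+tH$ misses $C$ for all small $t>0$. Apply Lemma 3.1 to $tH$. ∎

## 4. Sets with prescribed normals

Let $A\subset S$. An *$A$-cell* is a nonempty set
$$W=\{\varphi>0\},\qquad\varphi(y)=\inf_{i\in I}\big(\langle z_i,y\rangle-\gamma_i\big),$$
where $I\ne\emptyset$, $z_i\in A$ and $\gamma_i\in\mathbb R$. The function $\varphi$ is finite, concave and $1$-Lipschitz, and it equals $d(\cdot,X\setminus W)$ on $W$. It has a supergradient in $D$ at every point: take a cluster point of the $z_i$ along a minimizing sequence.

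**Lemma 4.1.** *Let $(W_j)$ be pairwise disjoint $S$-cells, and let $C=X\setminus\bigcup_jW_j$. Then $\partial_Ad_C(u)\subset K^*$ for all $u\in X$.*

**Proof.** We may assume that the family is nonempty. The boundary of $W_j$ lies in $C$, so $d_C=\varphi_j$ on $W_j$. Let $L$ be finite dimensional, and let $p\in\partial_0^-(d_C)_{y+L}(y)$. We claim that $p\in[0,1]D+L^\perp$.

If $y\in W_j$, take a supergradient $q\in D$ of $\varphi_j$ at $y$. Then $p\le q$ on $L$, so $p=q$ on $L$.

Now let $y\in C$. We may assume that $G=\{h\in L:\langle p,h\rangle>0\}$ is nonempty. For $h,h'\in G$ and small $t_0$, the connected set $y+(0,t_0)[h,h']$ misses $C$, so it lies in a single cell. Hence there is one index $j$ such that, for every $h\in G$, we have $y+th\in W_j$ for small $t>0$.

In particular $\varphi_j(y)=0$. A supergradient $q\in D$ of $\varphi_j$ at $y$ then satisfies
$$\langle p,h\rangle\le\liminf_{t\to0^+}\varphi_j(y+th)/t\le\langle q,h\rangle\qquad(h\in G).$$
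So $q=\lambda p$ on $L$ with $\lambda\ge1$, and the claim follows.

Since $[0,1]D$ is compact, the sets $[0,1]D+L^\perp$ are closed, and their intersection over all $L$ is $[0,1]D\subset K^*$. ∎

Suppose now that $K^*$ is symmetric, and let $(z_n)$ be a sequence in $S$. Put $\rho_n=4^{-n}$ and
$$\Omega_n=\{y:\ \langle z_k,y\rangle<\rho_k\text{ for }k<n,\quad\langle z_n,y\rangle>\rho_n\}.$$
These sets are pairwise disjoint. Choose $a_n$ with $\|a_n\|=2\rho_n$ and $\langle z_n,a_n\rangle>\frac32\rho_n$. The open ball $U_n$ with centre $a_n$ and radius $\rho_n/2$ lies in $\Omega_n$. By symmetry, $\Omega_n$ is an $S$-cell.

**Lemma 4.2.** *In this setting, let $S_n\subset S$, and let $\mathcal W_n$ be a family of pairwise disjoint $S_n$-cells. Put*
$$C=X\setminus\bigcup_n\bigcup_{W\in\mathcal W_n}(W\cap\Omega_n).$$
*Then $C$ is closed, contains $0$, and is controlled by $K^*$ at each of its points. Inside $U_n$ it coincides with $X\setminus\bigcup\mathcal W_n$. Moreover $v\in T(C,0)$ whenever*
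$$\sup\{|\langle z,v\rangle|:z\in S_n\cup\{z_n\}\}\to0.\tag{4.1}$$

**Proof.** The nonempty sets $W\cap\Omega_n$ are pairwise disjoint $S$-cells. By Lemma 4.1, only the last assertion needs proof.

Given $\varepsilon>0$, choose $N$ such that the supremum in (4.1) is at most $\varepsilon$ for $n>N$. Let $u\in C$ and $t>0$ satisfy $\|u\|+t\|v\|<\rho_N$. Suppose that $u+tv\in W\cap\Omega_n$ with $W\in\mathcal W_n$. Then $n>N$.

From the infimum defining $W\cap\Omega_n$, delete the terms $\rho_k-z_k$ with $k\le N$, and call the result $\tilde\varphi$. The deleted terms are positive at $u$, and $u\notin W\cap\Omega_n$, so $\tilde\varphi(u)\le0$. Every remaining functional has modulus at most $\varepsilon$ at $v$. Hence
$$d_C(u+tv)\le\tilde\varphi(u+tv)\le\varepsilon t.\qquad∎$$

## 5. Metric inequality and interior points

**Theorem 5.1.** *Let $X$ be a Banach space and $K^*\subset X^*$ a closed cone. Consider the following assertions, where $C$ ranges over the closed sets controlled by $K^*$ at a point $x$.*

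(a) *$K^*$ satisfies (L1).*

(b) *For every closed set $E\ni x$ with $\partial_Ad_C(x)\cap(-\partial_Ad_E(x))=\{0\}$, there is $a>0$ such that*
$$d(u,C\cap(v+E))\le a\,d(u-v,E)\quad\text{for }u\in C\cap(x+a^{-1}B_X),\ v\in a^{-1}B_X.$$

(c) *If $T(C,x)=X$, then $x\in\operatorname{int}C$.*

*Then (a)$\Rightarrow$(b)$\Rightarrow$(c). If $K^*$ is symmetric, the three assertions are equivalent.*

**Proof.** (a)$\Rightarrow$(b). We follow [12, Theorem 5.1]. If the inequality fails for every $a$, there are $u_n\xrightarrow{C}x$, $v_n\to0$ and $w_n\in E$ such that
$$0<\delta_n:=\|u_n-v_n-w_n\|\to0,\qquad n\delta_n<d(u_n,C\cap(v_n+E)).$$
Put $\lambda_n=\min(n\delta_n,\sqrt{\delta_n})$ and $s_n=\delta_n/\lambda_n$, so that $s_n\to0$. Ekeland's principle gives $(u_n',w_n')$, within $\lambda_n$ of $(u_n,w_n)$, which minimizes
$$\|u-v_n-w\|+s_n(\|u-u_n'\|+\|w-w_n'\|)$$
on $C\times E$. Since $\lambda_n\le n\delta_n$, we have $u_n'-v_n-w_n'\ne0$.

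Exact penalization and the sum rule give unit functionals $p_n$ with
$$-p_n\in(1+s_n)\partial_Ad_C(u_n')+s_nB_{X^*},\qquad p_n\in(1+s_n)\partial_Ad_E(w_n')+s_nB_{X^*}.$$
Thus $d(-p_n,S)\to0$. By (L1), $(p_n)$ has a nonzero cluster point $p$. Then $-p\in\partial_Ad_C(x)$ and $p\in\partial_Ad_E(x)$, a contradiction.

(b)$\Rightarrow$(c). If $T(C,x)=X$, then $\partial_Ad_C(x)=\{0\}$. Take $E=\{x\}$ and $u=x$. The inequality shows that $x+v\in C$ for all small $v$.

(c)$\Rightarrow$(a), for symmetric $K^*$. Suppose that $(z_n)\subset S$ converges to $0$. Apply Lemma 4.2 with $S_n=\{z_n\}$ and with the single cell $\{z_n>\rho_n\}$ in $\mathcal W_n$. Then $T(C,0)=X$, while $a_n\notin C$ and $a_n\to0$. ∎

## 6. Normal cones

We shall twice use a consequence of the bipolar theorem. In a Banach space $Y$, let $0<\varepsilon<\|y^*\|$. Then
$$q\ge0\ \text{ on }\{h:\langle y^*,h\rangle>\varepsilon\|h\|\}\quad\Longrightarrow\quad q\in\mathbb R_+(y^*+\varepsilon B_{Y^*}).\tag{6.1}$$
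Indeed, the cone on the right is closed and convex, and its dual cone is the closure of the set on the left.

**Theorem 6.1.** *Let $X$ be a Banach space and $K^*\subset X^*$ a closed cone. Consider the following assertions, where $C$ ranges over the closed sets controlled by $K^*$ at a point $x$.*

(a) *$K^*$ satisfies (L2).*

(b) *$N_A(C,x)=\hat N_G(C,x)$.*

(c) *$N_A(C,x)\subset N_c(C,x)$.*

*Then (a)$\Rightarrow$(b)$\Rightarrow$(c). If $K^*$ is symmetric, the three assertions are equivalent.*

**Proof.** (a)$\Rightarrow$(b). Let $0\ne x^*\in N_A(C,x)$. Take $r,\varepsilon>0$ and a finite dimensional subspace $L$ with $\|x^*|_L\|>2\varepsilon$. There are $u\in C$ and $y^*\in K(C\cap(u+L),u)^0$ with $\|u-x\|<r$ and $\|(y^*-x^*)|_L\|\le\varepsilon$.

Apply Corollary 3.2 to
$$H=\{h\in L:\ \langle y^*,h\rangle=1,\ \|h\|\le1/\varepsilon\}.$$
We obtain $z\in Z_r$ positive on $H$. By (6.1) in $L$, some $\lambda>0$ satisfies $\|(\lambda z-x^*)|_L\|\le2\varepsilon$.

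Letting $L$ increase and $r,\varepsilon\to0$, we get a net $\lambda_iz_i\to x^*$ with $z_i\in Z_{r_i}$ and $r_i\to0$. This net is eventually in $K^*$, so $x^*\in K^*$. By (L2), $(\lambda_i)$ is eventually bounded. Passing to a subnet and using (3.2), we obtain $x^*\in\hat N_G(C,x)$.

The opposite inclusion and (b)$\Rightarrow$(c) follow from (1.1).

(c)$\Rightarrow$(a), for symmetric $K^*$. Suppose that $x^*\in K^*\setminus\{0\}$ has no bounded neighbourhood in $K^*$. Choose $v$ with $\langle x^*,v\rangle=1$, and put
$$S_n=\{z\in S:|\langle z,v\rangle|\le1/n\}.$$
Every neighbourhood of $x^*$ contains some $y^*\in K^*$ with $|\langle y^*,v\rangle|\le2$ and $\|y^*\|\ge2n$. Hence
$$x^*\in\mathrm{cl}^*(\mathbb R_+S_n)\quad\text{for every }n.\tag{6.2}$$
Pick $z_n\in S_n$, and let $U_n$ be as in Section 4. We shall make a dense subset of $S_n$ occur as normals inside $U_n$.

Fix $n$, and consider the nonzero seminorm $\nu(y)=\sup_{z\in S_n}|\langle z,y\rangle|\le\|y\|$. For $m\ge1$, let $E_m$ be a maximal subset of $B_X$ whose distinct points are at $\nu$-distance at least $1/m$. Let $J$ be the infinite set of pairs $(m,e)$ with $e\in E_m$.

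The set $\bigcup_mE_m$ is $\nu$-dense in $B_X$. So the topology of $S_n$ is that of pointwise convergence on $\bigcup_m E_m$, and it has a base of cardinality at most $|J|$. Choose a dense family $(\zeta_j)_{j\in J}$ in $S_n$.

On a segment in $U_n$ whose direction is not annihilated by $\nu$, choose points $c_m$ and numbers $s_m>0$ such that $c_m+s_mB_X\subset U_n$ and the sets $\{\nu(\cdot-c_m)<2s_m\}$ are pairwise disjoint. For $j=(m,e)$ put
$$b_j=c_m+s_me,\qquad V_j=\{y:\nu(y-b_j)<s_m/(2m)\},\qquad W_j=\{y\in V_j:\langle\zeta_j,y-b_j\rangle>0\}.$$
The open sets $V_j$ are pairwise disjoint, and the $W_j$ are $S_n$-cells.

Apply Lemma 4.2 with $\mathcal W_n=\{W_j:j\in J\}$. It gives a controlled set $C$ with $v\in T(C,0)$. Near $b_j$, the set $C$ is the half-space $\{\langle\zeta_j,\cdot-b_j\rangle\le0\}$. So, for every $L$,
$$\mathbb R_+\zeta_j\subset K(C\cap(b_j+L),b_j)^0.$$
Since $\|b_j\|\le3\rho_n$ and $n$ is arbitrary, (6.2) yields $x^*\in N_A(C,0)$. But $\langle x^*,v\rangle=1$, so $x^*\notin N_c(C,0)$. ∎

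## 7. Tangent cones

Condition (L3) can be restated as follows: for each $v\in X$ and $\varepsilon>0$ there is $\delta>0$ such that
$$q\in D\setminus\{0\},\quad\langle q,v\rangle\ge\varepsilon\|q\|\quad\Longrightarrow\quad\langle q,v\rangle>\delta.\tag{7.1}$$
As in [2], we find contingent directions inside compact sets of directions. Here the compact set is assembled from infinitely many scales.

**Lemma 7.1.** *Assume (L3), and let $C$, $x$ and $r$ be such that $D_r\subset D$. Let $u\in C$ with $\|u-x\|<r$. If a nonempty open convex set $G$ misses $K(C,u)$, then some nonzero $q\in D_r$ is nonnegative on $G$.*

**Proof.** Suppose not. Choose $v$ and $\varepsilon>0$ with $v+\varepsilon B_X\subset G$. For $k\ge1$, let $\delta_k$ be given by (7.1) for $v$ and $2^{-k}\varepsilon$. We may assume that $\delta_k$ decreases to $0$.

Each element of the compact set $\{q\in D_r:\delta_{k+1}\le\langle q,v\rangle\le\delta_k\}$ satisfies $\langle q,v\rangle<2^{-k}\varepsilon\|q\|$. It is therefore negative at some point of $v+2^{-k}\varepsilon B_X$. By compactness, these points can be taken from a finite set $F_k$.

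Likewise, by our supposition, there is a finite set $F_0\subset G$ such that each $q\in D_r$ with $\langle q,v\rangle\ge\delta_1$ is negative somewhere on $F_0$.

The set $\{v\}\cup\bigcup_{k\ge1}F_k$ is compact. So its closed convex hull $H_1$ is a compact subset of $v+\varepsilon B_X$, and $H=\operatorname{co}(H_1\cup F_0)$ is a compact convex subset of $G$. No element of $D_r$ is positive on all of $H$. This contradicts Corollary 3.2 with $Y=X$. ∎

**Theorem 7.2.** *Let $X$ be a Banach space and $K^*\subset X^*$ a closed cone.*

(a) *If $K^*$ satisfies (L3), then every closed set $C$ controlled by $K^*$ at $x$ satisfies*
$$T(C,x)=\liminf_{u\xrightarrow{C}x}K(C,u),\qquad N_A^{\sigma_1}(C,x)\subset\hat N_G(C,x).$$

(b) *If $X$ is WCG, and $K^*$ is symmetric and fails (L3), then some closed set $C\ni0$, controlled by $K^*$ at each of its points, satisfies*
$$T(C,0)\not\subset\liminf_{u\xrightarrow{C}0}\operatorname{clco}K(C,u),\qquad N_A^{\sigma_2}(C,0)\not\subset N_c(C,0).$$

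**Proof.** (a) The lower limit is contained in $T(C,x)$ by Treiman's theorem [16]. If $v$ is not in the lower limit, there are $\varepsilon>0$ and $u_n\xrightarrow{C}x$ with $d(v,K(C,u_n))\ge\varepsilon$. Lemma 7.1 gives nonzero $q_n\in D_{r_n}$, where $r_n\to0$, with $\langle q_n,v\rangle\ge\varepsilon\|q_n\|$.

By (7.1), any cluster point $q$ of $(q_n)$ has $\langle q,v\rangle>0$. By (3.2) and (1.1), $q\in N_c(C,x)$. Hence $v\notin T(C,x)$.

Next let $0\ne x^*\in N_A^{\sigma_1}(C,x)$, with $x_n,x_n^*,\varepsilon_n$ as in the definition. For large $n$, the open convex set $\{h:\langle x_n^*,h\rangle>\varepsilon_n\|h\|\}$ is nonempty and misses $K(C,x_n)$. Lemma 7.1 and (6.1) give $q_n\in D_{r_n}\setminus\{0\}$, where $r_n\to0$, and $\lambda_n>0$ such that
$$\|\lambda_nq_n-x_n^*\|\le\varepsilon_n.$$
The sequence $(\lambda_nq_n)$ converges to $x^*$, so it is bounded by some $M$. Choose $v$ with $\langle x^*,v\rangle>M$. Eventually $\langle q_n,v\rangle\ge\|q_n\|$, so (L3) bounds $\|q_n\|$ away from zero. Thus $(\lambda_n)$ is bounded, and (3.2) gives $x^*\in\hat N_G(C,x)$.

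(b) Take $v\in X$ and $q_n\in D\setminus\{0\}$ with $\langle q_n,v\rangle\ge\|q_n\|\to0$. Since $X$ is WCG, $q_n$ is the limit of a sequence $(z_{n,k})_k$ in $S$. We may assume that $|\langle z_{n,k},v\rangle|\le2\langle q_n,v\rangle$ for all $k$.

Put $S_n=\{z_{n,k}:k\ge1\}$ and $z_n=z_{n,1}$. With $a_n$ as in Section 4, define
$$\varphi_n(y)=\inf_k\big(\langle z_{n,k},y-a_n\rangle+1/k\big).$$
Functions of this kind were used by Borwein and Fabian [1] to separate Gâteaux from Fréchet differentiability. We have $\varphi_n(a_n)=0$.

Let $\langle q_n,h\rangle=2\beta>0$. Then $\langle z_{n,k},h\rangle\ge\beta$ for all but finitely many $k$, and the remaining terms of the infimum are positive at $a_n$. Hence
$$\varphi_n(a_n+th)\ge\beta t\quad\text{for small }t>0.\tag{7.2}$$
In particular $\{\varphi_n>0\}$ is an $S_n$-cell. Apply Lemma 4.2 with this single cell in $\mathcal W_n$. Then $v\in T(C,0)$ and $a_n\in C$. By (7.2),
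$$p_n:=q_n/\|q_n\|\in K(C,a_n)^0.$$
Since $\langle p_n,v\rangle\ge1$, we get $d(v,\operatorname{clco}K(C,a_n))\ge1$. Also, a subsequence of $(p_n)$ converges to some $p\in N_A^{\sigma_2}(C,0)$ with $\langle p,v\rangle\ge1$, so $p\notin N_c(C,0)$. ∎

**Remark.** In an Asplund space, $\liminf\operatorname{clco}WK(C,u)\subset T(C,x)$ for every closed set, where $WK$ is the weak contingent cone [12, Proposition 7.1]. So in these spaces (L3) already gives the whole chain of equalities that ends [12].

We now drop all control on the normals. Let $X$ be infinite dimensional. By the Josefson–Nissenzweig theorem [7, Chapter XII], there is a sequence of unit functionals $z_k\to0$. For $m\ge1$ put
$$\eta_m=\frac1{8m},\qquad\omega_m(v)=2\sup_{k\ge m}|\langle z_k,v\rangle|+\frac{\|v\|}m .$$
Then $\omega_m(v)\to0$ for each $v$.

Call a unit functional $\zeta$ *$m$-small* if $|\langle\zeta,v\rangle|\le\omega_m(v)$ for all $v$. If $k\ge m$ and $\|\xi\|\le4$, the normalization of $\pm z_k+\eta_m\xi$ is $m$-small. We say that $\zeta$ *supports* an open convex set $W$ at a boundary point $y$ if $\langle\zeta,w-y\rangle<0$ for all $w\in W$.

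**Lemma 7.3.** *Let $G\not\ni0$ be a nonempty open convex set, stable under multiplication by positive scalars. For every $m$ there is an open convex set $W\subset B_X$, with $0$ on its boundary, such that $K(X\setminus W,0)=X\setminus G$ and $W$ is supported by an $m$-small functional at every other boundary point.*

**Proof.** The function $\sigma(h)=\sup\{\langle a,h\rangle:a\in G^0,\ \|a\|=1\}$ is sublinear and $1$-Lipschitz. By separation, $G=\{\sigma<0\}$. Put $\eta=\eta_m$ and
$$g_k(h)=|\langle z_k,h\rangle|+\eta\Big(\sigma(h)+\|h\|^2+\frac{\|h\|}k-\frac1{k^2}\Big),\qquad g=\sup_{k\ge m}g_k,\qquad W=\{g<0\}.$$
The function $g$ is continuous and convex, and $g(0)=0$. The $g_k$ converge pointwise to $\ell=\eta(\sigma+\|\cdot\|^2)$. So $g\ge\ell$, and $W\subset G\cap B_X$. In particular $X\setminus G\subset K(X\setminus W,0)$.

Let $h\in G$. For all but finitely many $k$ we have
$$g_k(th)\le\tfrac12\eta t\sigma(h)+\eta t^2\|h\|^2\qquad(t>0),$$
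and the remaining $g_k$ are negative at $0$. So $t_0h\in W$ for some $t_0>0$. By continuity and convexity, $th'\in W$ for $0<t\le t_0$ and all $h'$ near $h$. Thus $0$ is a boundary point of $W$, and $h\notin K(X\setminus W,0)$.

Let $y\ne0$ be a boundary point. We have $g_k(y)>\ell(y)$ for $k>1/\|y\|$, and $g_k(y)\to\ell(y)$. So the supremum $g(y)=0$ is attained at some $k\ge m$. Since $\|y\|\le1$, the function $g_k$ has a subgradient $\pm z_k+\eta\xi$ at $y$ with $\|\xi\|\le4$. Its normalization supports $W$ at $y$. ∎

**Theorem 7.4.** *Let $X$ be an infinite dimensional Banach space. Let $P_1\subset P_2\subset P_3$ be closed cones in $X$, with $P_2$ and $P_3$ convex. Then there is a closed set $C\ni0$ such that*
$$\liminf_{u\xrightarrow{C}0}K(C,u)=P_1,\qquad\liminf_{u\xrightarrow{C}0}\operatorname{clco}K(C,u)=P_2,\qquad T(C,0)=P_3.$$

**Proof.** Let $\kappa$ be the density of $X$. For $i=1,2,3$ write
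$$X\setminus P_i=\bigcup_{j\in J_i}G_j,$$
with disjoint index sets of cardinality at most $\kappa$, in the following way. For $i=2,3$, take open half-spaces $G_j=\{y_j^*>0\}$, where $y_j^*\in P_i^0$ has norm one. For $i=1$, let $G_j$ consist of the positive multiples of an open ball that misses $P_1$ and whose closure misses $0$.

For $j\in J_1$ we have $\operatorname{co}(X\setminus G_j)=X$. Indeed, some $a\in X^*$ satisfies $\langle a,h\rangle\ge\|h\|$ on $G_j$. If $0\ne e\in\ker a$ and $h\in X$, then $h\pm se\notin G_j$ for large $s$.

For $j\in J_1\cup J_2$, let $W_{m,j}$ be given by Lemma 7.3 for $G_j$ and $m$. For $j\in J_3$, put
$$W_{m,j}=G_j\cap\{h:|\langle z_m,h\rangle|+\eta_m\|h\|<\eta_m\}.$$
In all cases $W=W_{m,j}$ lies in $B_X$, and $K(X\setminus W,0)=X\setminus G_j$.

At each boundary point $y\ne0$, the set $W$ is supported by a functional $\zeta$ which is $m$-small or belongs to $-P_3^0$. The half-space $y+\{\zeta\ge0\}$ misses $W$. So, for $v\in P_3$ and $t>0$,
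$$d(v,K(X\setminus W,y))\le\omega_m(v),\qquad d(y+tv,X\setminus W)\le t\,\omega_m(v).\tag{7.3}$$
The point $0$ is not isolated in the boundary of $W$. By continuity, the second inequality also holds for $y=0$.

By Riesz's lemma and transfinite induction, choose unit vectors $e_j$, $j\in J_1\cup J_2\cup J_3$, at mutual distances at least $1/2$. Put
$$b_{m,j}=2^{-m}e_j,\qquad O_{m,j}=b_{m,j}+\tfrac1{10}2^{-m}W_{m,j},\qquad C=X\setminus\bigcup_{m,j}O_{m,j}.$$
The closures of the holes $O_{m,j}$ are pairwise disjoint, miss $0$, and form a locally finite family in $X\setminus\{0\}$. So near any boundary point other than $0$, the set $C$ is the complement of a single hole. Moreover $m\to\infty$ when points of these closures tend to $0$.

*The Clarke cone.* Let $v\in P_3$, $u\in C$ and $u+tv\in O_{m,j}$. The segment $[u,u+tv]$ meets the boundary of this hole, and that boundary lies in $C$. So (7.3) gives $d_C(u+tv)\le t\omega_m(v)$. Therefore $P_3\subset T(C,0)\subset K(C,0)$.

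If $v\notin P_3$, choose $j\in J_3$ with $v\in G_j$. For each $m$ we have $d_C(b_{m,j}+tv)=t\langle y_j^*,v\rangle$ for small $t>0$. Hence $v\notin T(C,0)$.

*The lower limits.* Let $v\in P_3$. By (7.3) and $P_3\subset K(C,0)$, we have $d(v,K(C,u))\to0$ as $u\to0$ through points of $C$ other than the $b_{m,j}$. At those points,
$$K(C,b_{m,j})=X\setminus G_j.$$
This cone always contains $P_1$, and its closed convex hull always contains $P_2$. So the two lower limits contain $P_1$ and $P_2$ respectively.

Conversely, fix $j$ and let $m\to\infty$. The first lower limit lies in $X\setminus G_j$ for all $j\in J_1$, hence in $P_1$. The second lies in the closed half-space $X\setminus G_j$ for all $j\in J_2$, hence in $P_2$. ∎

In an infinite dimensional Asplund space, Theorem 7.4 and the preceding remark describe exactly the triples that occur. If the space is reflexive, the two lower limits formed with $WK$ equal $T(C,x)$ [3; 12, Corollary 7.2]. So in that case all possible values of the five cones in the last formula of [12] are determined.

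## 8. Complements

We do not classify nonsymmetric cones. The next result shows that symmetry cannot simply be omitted from the converse in Theorem 5.1.

**Proposition 8.1.** *In $\ell_2$, the cone $K^*=\bigcup_n\mathbb R_+e_n$ fails (L1). Nevertheless $T(C,x)\ne\ell_2$ whenever a closed set $C$ is controlled by $K^*$ at a boundary point $x$.*

**Proof.** Let $c\in C$ be near $x$, and let $H$ be a nonempty compact convex set near $0$. By Lemma 3.1, $c+H$ meets $C$ unless some $e_n$ is positive on $H$. Taking $H=\{h\}$ with $h\le0$ shows that, near $x$, the complement of $C$ is stable under increasing the coordinates.

Let $a,b\notin C$ be near $x$, put $h=b-a$, and suppose that $c=a+\lambda h\in C$ with $0<\lambda<1$. No $e_n$ is positive on the segment $H=[2\lambda h^-,\,2(1-\lambda)h^+]$. But every point of $c+H$ dominates either $c+\lambda h^-\ge a$ or $c+(1-\lambda)h^+\ge b$. So $c+H$ misses $C$, a contradiction.

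Thus $U\setminus C$ is open and convex for a small open ball $U$ about $x$, and it has $x$ in its closure. For $a\in U\setminus C$ we get $a-x\notin K(C,x)$. ∎

For functions, [12, Theorem 4.1 and Corollary 6.5] assumes that the normals to the epigraph lie in $K^*\times\mathbb R$, with $K^*$ locally compact. It concludes, in WCG Asplund spaces, that the limiting Fréchet, G- and approximate subdifferentials coincide. By Proposition 2.1(b) and the next result, no other closed cone can be allowed there, symmetric or not.

**Proposition 8.2.** *Let $X$ be a Banach space, and let $K^*$ be any closed cone failing (L1). There is a continuous function $f:X\to\mathbb R$, with $f(0)=0$, such that $N_A(\operatorname{epi}f,\cdot)\subset K^*\times\mathbb R$ everywhere and*
$$T(\operatorname{epi}f,(0,0))=X\times\mathbb R,\qquad0\in\partial_Af(0).$$
*In particular the limiting Fréchet and G-subdifferentials of $f$ at $0$ are empty.*

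**Proof.** Let $(z_k)\subset S$ converge to $0$. Put
$$g(x)=\sup_k\big(-\langle z_k,x\rangle-1/k\big)\ge0,\qquad f=-\sqrt g,\qquad\theta(r)=\min(r,0)^2.$$
Then $E=\operatorname{epi}f=\{(x,r):g(x)\ge\theta(r)\}$.

*Normals.* Let $L$ be finite dimensional, and let $(p,\lambda)$ be polar to the contingent cone of $E\cap((x+L)\times\mathbb R)$ at $(x,r)\in E$. If $r\ge0$ or $g(x)>r^2$, then $p|_L=0$.

Otherwise $r<0$ and $g(x)=r^2$. Take $q\in D$ with $-q\in\partial g(x)$. The contingent cone contains the half-space $\{(h,s)\in L\times\mathbb R:\langle q,h\rangle+2rs\le0\}$. So $p\in K^*+L^\perp$ in every case. Since $K^*$ is closed, $N_A(E,\cdot)\subset K^*\times\mathbb R$.

*Tangents.* Fix $(v,s)$, and let $(x,r)\in E$ and $t>0$. Choose $k$ with $-\langle z_k,x\rangle-1/k\ge g(x)-t^2$. Then $1/k\le\|x\|+t^2$. Choose $e$ with $\|e\|\le2$ and $\langle z_k,e\rangle=-1$, and put
$$\mu=t^2+t|\langle z_k,v\rangle|+|\theta(r+ts)-\theta(r)|.$$
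Then $(x+tv+\mu e,\,r+ts)\in E$, and $\mu/t\to0$ as $(x,r,t)\to0$. So $(v,s)\in T(E,(0,0))$.

*The approximate subgradient.* Fix a finite dimensional $L$ and $\varepsilon,s>0$. Choose $N>2/s$ such that $\|z_j|_L\|\le\varepsilon\sqrt s$ for $j>N$. Take $k>2N$ and $y$ with $\|y\|=s$ and $-\langle z_k,y\rangle>s-1/k$. Then
$$g(y)>s-1/N>s/2,$$
whereas the terms with $j\le N$ are at most $s-1/N$ at $y$. These terms may therefore be omitted near $y$. It follows that $|f(y+h)-f(y)|\le\varepsilon\|h\|$ for small $h\in L$, so $0\in\partial^-_\varepsilon f_{y+L}(y)$. Letting $\varepsilon,s\to0$ gives $0\in\partial_Af(0)$. ∎
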